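\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ol}{\overline}

\begin{document}
\title{A Short Proof of the Mean Waiting Time Formula for the Gated-Limited M/G/1 Vacation Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the mean waiting time formula of Huang, Ye, Lee and Hu for the M/G/1 vacation queue in which at most $M$ packets are admitted for service before each vacation. The queue is assumed stable, with finite second moments of the service and vacation times. The proof examines a single cycle and uses the fact that the number of pairs of buffered packets has zero mean change. It needs no tagged packet, residual time, size-biased busy period or transform. We also give a short proof, with tighter bounds, of the same authors' estimate of the transmission window (TW) size defined by their approximate Chernoff criterion.
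\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} an Ethernet Passive Optical Network (EPON), the optical network units (ONUs) take turns on one upstream channel. Each ONU reports its backlog when its turn ends. Under gated-limited service, it may send up to $M$ of the reported packets in its next turn. The limit keeps a heavy user from holding the channel, but it can make a packet wait through many turns.

Huang, Ye, Lee and Hu \cite{HYLH} model an ONU as an M/G/1 queue whose server is on vacation between turns. Their main result, \cite[Theorem~1]{HYLH}, expresses the mean waiting time in this queue through two moments each of the service time, the vacation time, and the number of packets sent in a turn. Our aim is a simpler proof of that theorem. A later version of their paper is \cite{HYLjournal}; our statements and comparisons refer to \cite{HYLH}.

\subsection{Previous Works Related to the Formula}
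The proof in \cite{HYLH} follows a tagged packet, in the manner of Bertsekas and Gallager \cite{BG}. It takes the mean residual service or vacation time from the argument of \cite{BG}, and uses the property that Poisson arrivals see time averages (PASTA). It then counts the whole vacations that the packet must sit through, by dividing the queue outside the gate by $M$. Two lemmas on the size-biased busy period give the mean remainder of this division. Little's law is applied to the whole buffer and again to the part inside the gate.

Two other methods are established for the related discipline in which packets are admitted after the vacation. One derives the transform of the waiting time from an embedded Markov chain \cite{Takagi}. The other starts from a stochastic decomposition theorem \cite{FC,BoxmaG} and leads to the pseudo-conservation laws for limited service \cite{Everitt,ChangSandhu}.

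The ingredients of our proof are older. Equating second moments across a queue length recursion is Kendall's derivation of the Pollaczek--Khinchine formula \cite{Kendall}. Writing the delay per cycle in terms of the overflow queue, and studying the overflow through its moments, is familiar from fixed-cycle traffic signals \cite{BMW,Miller}.

\subsection{Our Approach and Contributions}
We never ask how many cycles a given packet waits. We add up the waiting done by all packets in one cycle, and observe that the part done outside the gate, multiplied by the arrival rate, is the mean number of pairs of packets formed there. Pairs are broken as fast as they are formed, and this gives one linear equation for the one unknown. The contributions are as follows.
\begin{enumerate}
\item We prove \cite[Theorem~1]{HYLH} for every $M\ge1$, for a stable queue with general service and vacation times of finite second moment. We also verify that the steady state exists and has finite mean queue length, which the proof in \cite{HYLH} takes for granted.
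\item We prove a sharper form of \cite[Theorem~2]{HYLH}, which bounds the TW size defined by a Chernoff criterion for an approximate generating function.
\end{enumerate}

Section~II describes a cycle and the pair identity. Section~III proves the formula, Section~IV treats the TW size, and Section~V concludes.

\section{Motivation and Overview}
A cycle is a vacation followed by a busy period, which may be empty. When the cycle begins, the oldest buffered packets enter the gate, up to $M$ of them. Exactly these packets are served after the vacation. We use the following notation for one cycle.
\begin{description}
\item[$L$] Number of packets in the buffer at the start
\item[$K$] Number admitted to the gate, $K=\min\{L,M\}$
\item[$D$] Number left outside the gate, $D=L-K$
\item[$V$] Vacation time
\item[$X_r$] Service time of the $r$-th admitted packet
\item[$C$] Cycle time, $C=V+X_1+\cdots+X_K$
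\item[$A$] Number of arrivals during the cycle
\item[$L'$] Number of packets at the end, $L'=D+A$
\item[$S$] Waiting time accumulated by all packets during the cycle, excluding time in service
\end{description}

Since $L=D+K$ and $L'=D+A$, the number of pairs of buffered packets changes by
\begin{equation}
\binom{L'}{2}-\binom{L}{2}=\left[DA+\binom{A}{2}\right]-\left[DK+\binom{K}{2}\right].
\label{pairs}
\end{equation}
In the queue outside the gate, the first bracket counts the pairs formed by arrivals, and the second counts the pairs removed by admission.

The distribution of $D$ is complicated, but we will not need it. It is enough that a packet is left outside only when the window is full. A full cycle has mean length $\tau$ per packet served, where
\begin{equation*}
\tau=\ol X+\ol V/M
\end{equation*}
and a bar denotes expectation.

\section{Modeling of the Queue with Gated-Limited Service}
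We study the queue of \cite[Section~III-A]{HYLH}, with its standing assumptions made explicit.
\begin{itemize}
\item[A1.] Packets arrive in a Poisson process of rate $\lambda>0$ to an infinite buffer, and are served in order of arrival.
\item[A2.] The service times and the vacation times are two i.i.d.\ sequences, independent of each other and of the arrivals. The moments $\ol{X^2}$ and $\ol{V^2}$ are finite, and $\ol V>0$.
\item[A3.] The queue is stable: $\lambda\tau=\rho+\lambda\ol V/M<1$, where $\rho=\lambda\ol X$.
\end{itemize}
Assumption A3 is necessary for a steady state to exist (see Appendix~A). Replacing an ONU by this queue is a separate approximation in \cite{HYLH}, and is no part of the theorem.

\subsection{Mean Waiting Time}
The following lemma records the usual meaning of steady state. Its routine proof is in Appendix~A.

\begin{lemma}
Under A1--A3, the buffer contents at the starts of cycles form a Markov chain with a unique stationary distribution. For a cycle started from this distribution, $E[D]<\infty$, $\ol K>0$, and:
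\begin{itemize}
\item[(a)] every integrable difference $\phi(L')-\phi(L)$ has mean zero;
\item[(b)] the mean waiting time $\ol W$, that is, the almost sure long-run average over packets, equals $E[S]/\ol K$.
\end{itemize}
\end{lemma}

All expectations in this section refer to such a cycle.

\begin{theorem}[Huang, Ye, Lee and Hu]
Under A1--A3, for every integer $M\ge1$,
\begin{equation}
\ol W=\frac{\frac{\lambda\ol{X^2}}{2}+\frac{(1-\rho)\ol{V^2}}{2\ol V}+\left[1-\frac{(1+\rho)\left(\ol{K^2}-\ol K\right)}{2M\ol K}-\frac{\lambda\ol V}{M}\right]\ol V}{1-\rho-\frac{\lambda\ol V}{M}}.
\label{main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $P=E\binom{K}{2}=(\ol{K^2}-\ol K)/2$. Split $\ol K\,\ol W=E[S]=I+U$ into the waiting done inside and outside the gate. Inside, the $r$-th admitted packet waits $V+X_1+\cdots+X_{r-1}$. Outside, each of the $D$ packets left over waits $C$, and an arrival at time $t$ of the cycle waits $C-t$. The arrivals of a cycle do not affect its length, so given $L$ and $C$ they form a Poisson process of rate $\lambda$ on $(0,C]$. Hence
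\begin{equation}
I=\ol K\,\ol V+P\ol X,\qquad U=E[DC]+\tfrac{\lambda}{2}\ol{C^2}.
\label{IU}
\end{equation}

Now take means in (\ref{pairs}). If $D>0$, then $K=M$ and $E[C\mid L]=\tau K$, so $E[DC]=\tau E[DK]<\infty$. Since $A$ is conditionally Poisson with mean $\lambda C$, the first bracket has mean $\lambda E[DC]+\lambda^2\ol{C^2}/2=\lambda U$. By Lemma~1(a), this equals the mean $E[DK]+P$ of the second bracket. Thus $E[DC]=\tau(\lambda U-P)$, and (\ref{IU}) gives
\begin{equation}
(1-\lambda\tau)U=\tfrac{\lambda}{2}\ol{C^2}-\tau P.
\label{key}
\end{equation}

It remains to substitute. Squaring $C$ gives $\ol{C^2}=\ol K\,\ol{X^2}+\ol{V^2}+2\ol X I$. Adding $(1-\lambda\tau)I$ to (\ref{key}), we obtain
\begin{align*}
(1-\lambda\tau)\ol K\,\ol W&-\tfrac{\lambda}{2}\left(\ol K\,\ol{X^2}+\ol{V^2}\right)\\
&=\left(1-\lambda\ol V/M\right)I-\tau P\\
&=\left(1-\lambda\ol V/M\right)\ol K\,\ol V-(1+\rho)P\ol V/M.
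\end{align*}
Finally, $E[L'-L]=0$ says that $\ol K=\lambda(\ol V+\ol K\,\ol X)$, or $\lambda/\ol K=(1-\rho)/\ol V$. Division by $(1-\lambda\tau)\ol K$ yields (\ref{main}).
\end{IEEEproof}

\subsection{Comparison with the Tagged Packet Argument}
The proof in \cite{HYLH} moves among averages over arrivals, over time, and over busy periods. PASTA, the residual time formula, the two uses of Little's law and the two size-biasing lemmas all serve to convert one kind of average into another. The proof above converts once, by saying that the wait per packet is the wait per cycle divided by the packets per cycle. After that it uses only the two sums (\ref{IU}) and the balance of packets and of pairs. The number of vacations experienced by a packet, which is the central quantity in \cite{HYLH}, does not occur.

\section{Optimum Transmission Window Size}
To choose $M$, the authors of \cite{HYLH} approximate the generating function of the reported queue length by $e^{g(z)}$, where
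\begin{equation*}
g(z)=\mu_l(z-1)+\tfrac12\lambda^2\sigma_C^2(z-1)^2.
\end{equation*}
Here $\mu_l$ and $\sigma_C^2$ are their values for the mean queue length and the variance of the cycle time. Put $\sigma_l^2=\mu_l+\lambda^2\sigma_C^2$. For a tolerance $\varepsilon$, their optimum TW size $M^*$ is the smallest integer $M$ such that
\begin{equation}
\inf_{z>1}\exp\left[g(z)-M\log z\right]\le\varepsilon.
\label{criterion}
\end{equation}
The next theorem concerns this integer. It makes no claim about the accuracy of the approximation.

\begin{theorem}
Let $\mu_l>0$, $\lambda\sigma_C\ge0$, $0<\varepsilon<1$ and $\alpha=\log\varepsilon^{-1}$. The integer $M^*$ defined by (\ref{criterion}) satisfies
\begin{equation}
\left\lceil\mu_l+\sigma_l\sqrt{2\alpha}\right\rceil\le M^*\le\left\lceil\mu_l+\sigma_l\sqrt{2\alpha}+\alpha\right\rceil.
\label{window}
\end{equation}
\end{theorem}

Appendix~B contains the proof. Since $\lambda\sigma_C\le\sigma_l$ and $\sigma_l\sqrt{2\alpha}\le\sqrt{\alpha^2+2\alpha\sigma_l^2}$, the theorem implies the bounds of \cite[Theorem~2]{HYLH}:
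\begin{equation*}
\left\lceil\mu_l+\lambda\sigma_C\sqrt{2\alpha}\right\rceil\le M^*\le\left\lceil\mu_l+\alpha+\sqrt{\alpha^2+2\alpha\sigma_l^2}\right\rceil.
\end{equation*}
The left side of (\ref{window}) is the practical TW size $\hat M$ that \cite{HYLH} obtains from a normal approximation and compares with $M^*$ numerically. Theorem~2 shows that $0\le M^*-\hat M\le\lceil\alpha\rceil$. For $\varepsilon=0.05$, the two differ by at most three packets.

\section{Conclusion}
For the stable gated-limited M/G/1 vacation queue with finite second moments, the mean waiting time formula of \cite{HYLH} follows from counting pairs of packets over one cycle. The limit $M$ enters the calculation only through the fact that a cycle which leaves a packet outside the gate is full. We have also shown that the practical TW size of \cite{HYLH} is within $\lceil\log\varepsilon^{-1}\rceil$ of the size defined by (\ref{criterion}).

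\appendices
\section{Proof of Lemma 1}
Index the cycles by $j=0,1,\ldots$, and write $E_0$ for expectation when $L_0=0$. By A1 and A2, the law of cycle $j$ given the past depends only on $L_j$, so $(L_j)$ is a Markov chain. It is irreducible, because from every state $A$ takes each nonnegative integer value with positive probability.

Foster's criterion \cite{Foster} states that an irreducible chain on the nonnegative integers is positive recurrent if its mean increment is finite at every state and at most a negative constant outside a finite set. Here the mean increment is $\lambda\ol V-(1-\rho)K$. For $L\ge M$ it equals $-\delta$, where $\delta=M(1-\lambda\tau)>0$. So there is a unique stationary distribution. It charges every state, whence $0<\ol K<M$.

Let $c=\lambda^2E[(V+X_1+\cdots+X_M)^2]/2$. Given $L$, the mean of (\ref{pairs}) is at most $c-\delta D$. By induction on $n$,
\begin{equation*}
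0\le E_0\binom{L_n}{2}\le nc-\delta\sum_{j<n}E_0[D_j].
\end{equation*}
The average $n^{-1}\sum_{j<n}D_j$ converges almost surely to the stationary mean of $D$, so Fatou's lemma gives $E[D]\le c/\delta$.

Let $T$ be the first $j\ge1$ with $L_j=0$. The stationary probability of a state is the mean number of visits to it at times $0\le j<T$, starting from $0$, divided by $E_0[T]<\infty$ \cite[Ch.~I]{Asmussen}. The event $\{j<T\}$ is decided when cycle $j$ starts. Therefore every nonnegative or integrable function $Z$ of a cycle satisfies
\begin{equation}
E[Z]=\frac{1}{E_0[T]}\,E_0\Big[\sum_{j<T}Z_j\Big].
\label{regen}
\end{equation}
For $Z=\phi(L')-\phi(L)$ the sum telescopes to zero, which proves (a).

The system is empty at both ends of this block of $T$ cycles. The block thus contains $\sum_{j<T}K_j$ packets, whose waiting times add up to $\sum_{j<T}S_j$. Successive blocks are i.i.d. By the strong law of large numbers and (\ref{regen}), the average waiting time over complete blocks tends to $E[S]/\ol K$. Waiting times are nonnegative, so the same limit holds between the ends of blocks. A nonempty initial buffer changes only the first block. This proves (b).\hfill$\blacksquare$

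To see that A3 is necessary, suppose only that A1 and A2 hold and that a stationary distribution exists. Irreducibility again gives $0<\ol K<M$ and (\ref{regen}). Then $E[L'-L]=0$ yields $1=\rho+\lambda\ol V/\ol K>\lambda\tau$.

\section{Proof of Theorem 2}
We use the standard method of inverting a Chernoff bound; see, for example, \cite[Ch.~2]{BLM}.

For the lower bound, write $z=e^\theta$ with $\theta>0$. From $z-1\ge\theta+\theta^2/2\ge\theta$ we get $g(z)\ge\mu_l\theta+\sigma_l^2\theta^2/2$. Hence
\begin{equation*}
g(z)-M\log z\ge-\frac{\left(\max\{M-\mu_l,0\}\right)^2}{2\sigma_l^2}
\end{equation*}
for all $z>1$, and (\ref{criterion}) forces $M\ge\mu_l+\sigma_l\sqrt{2\alpha}$.

For the upper bound, note that $\log(1+x)\ge2x/(2+x)$ for $x\ge0$. Indeed, the two sides agree at $0$, and their derivatives satisfy $1/(1+x)\ge4/(2+x)^2$. With $x=\sqrt{2\alpha}/\sigma_l$,
\begin{align*}
\frac{\alpha+g(1+x)}{\log(1+x)}
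&\le\left(\alpha+\mu_lx+\frac{\lambda^2\sigma_C^2x^2}{2}\right)\left(\frac1x+\frac12\right)\\
&=\mu_l+\frac{\alpha}{x}+\frac{\sigma_l^2x}{2}+\frac{\alpha}{2}+\frac{\lambda^2\sigma_C^2x^2}{4}\\
&\le\mu_l+\sigma_l\sqrt{2\alpha}+\alpha.
\end{align*}
Every integer $M$ at least as large as the last expression satisfies (\ref{criterion}), by the choice $z=1+x$.\hfill$\blacksquare$

\end{document}
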